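# A Central Limit Theorem without Differentiability for Two-Timescale Stochastic Approximation in Continuous Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the fluctuations of continuous-time, two-timescale stochastic approximation for bilevel optimisation when the mean fields are Lipschitz but need not be differentiable at the solution. Under a local monotonicity condition, the two iterates are asymptotically independent, and the slow iterate behaves like a single-timescale algorithm with an averaged drift. If the singularities are transversal to the fast directions, non-degenerate fast noise smooths them out. The slow iterate is then asymptotically normal at the usual rate around a deterministic curve, even when the fast iterate is not normal. Its covariance contains a term which has no counterpart in the classical formula. The central limit theorem of Sharrock (2022) is recovered as the smooth case.

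## 1. Introduction

Hyperparameter selection, meta-learning and minimax estimation all require the solution of one optimisation problem inside another. Their common form is the bilevel problem

$$\min_{x\in\mathbb R^{d_1}}\Phi(x)=f(x,y^*(x))\quad\text{subject to}\quad y^*(x)\in\operatorname*{arg\,min}_{y\in\mathbb R^{d_2}}g(x,y).\tag{1}$$

Two-timescale stochastic approximation (TTSA) solves (1) from noisy gradients. It moves $x$ with a learning rate $\alpha_t$, and $y$ with a much larger rate $\beta_t$ (Borkar, 1997; Hong et al., 2023). For the continuous-time algorithm, Sharrock (2022, Theorem 3.9) states that $\alpha_t^{-1/2}(x_t-x^*)$ and $\beta_t^{-1/2}(y_t-y^*)$ converge to independent Gaussian vectors.

In discrete time, this theorem is due to Konda & Tsitsiklis (2004) and Mokkadem & Pelletier (2006). There are now versions with Markovian noise (Hu et al., 2024), functional versions (Han et al., 2024b), and quantitative versions for linear systems (Kong et al., 2025). All of these results linearise the mean fields at the solution. The usual hypotheses of bilevel optimisation, however, only make the hypergradient Lipschitz.

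Without local linearity, the results we know of concern the size of the error. Chandak (2026) bounds the mean square error of the slow iterate by $O(\beta_t)$. Han et al. (2024a) and Sarkar & Aggarwal (2026) show that the rate $O(\alpha_t)$ can fail, and the latter trace the failure to a bias created by the fast fluctuations. On a single timescale, a non-differentiable mean field produces non-Gaussian limits and a bias of the order of the square root of the step size (Kaniovski & Pflug, 1995; Zhang et al., 2024; Zhang & Xie, 2026).

Here we determine the asymptotic law of TTSA without assuming differentiability.

- Theorem 3.4 decouples the two iterates for Lipschitz mean fields, with no further regularity.
- Theorem 3.6 shows that the slow iterate is still Gaussian on the scale $\sqrt{\alpha_t}$ when the singularities are transversal.
- Corollary 3.7 identifies the new term in the covariance and recovers the smooth theorem.

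The Gaussian limit arises because the fast iterate averages the slow drift over a region of width $\sqrt{\beta_t}$. The slow iterate explores only a region of width $\sqrt{\alpha_t}\ll\sqrt{\beta_t}$, on which the averaged drift is nearly affine.

The proofs use the freezing method of Khasminskii (1968) and martingale approximation through a Poisson equation (Bhattacharya, 1982; Pardoux & Veretennikov, 2001). Rescaling a non-smooth field to its directional derivative follows Zhang et al. (2024). In averaging theory on finite horizons, it is known that little regularity is needed in the fast variable (Röckner & Xie, 2021). In our problem the horizon is infinite, the smoothing noise vanishes, and the fields may also be non-differentiable in the slow variable.

## 2. Two-Timescale Stochastic Approximation in Continuous Time

### 2.1. The Algorithm

For problem (1), the mean fields are the surrogate hypergradient of Ghadimi & Wang (2018) and the inner gradient,

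$$F=\nabla_xf-\nabla^2_{xy}g\,[\nabla^2_{yy}g]^{-1}\nabla_yf,\qquad G=\nabla_yg .$$

Our results hold for general $F$ and $G$. Write $z=(x,y)$ and $H=(F,G)$. We translate the solution $(x^*,y^*)$ to the origin, so that $H(0)=0$. The algorithm is

$$\begin{aligned}
dx_t&=-\alpha_t\big[(F(z_t)+\eta^{(1)}_t)\,dt+\sigma^{(1)}_t\,dw_t\big],\\
dy_t&=-\beta_t\big[(G(z_t)+\eta^{(2)}_t)\,dt+\sigma^{(2)}_t\,dw_t\big].
\end{aligned}\tag{2}$$

Here $w$ is a multidimensional Brownian motion for a filtration $(\mathcal F_t)$ satisfying the usual conditions. The processes $\eta^{(i)}$ and $\sigma^{(i)}$ are progressively measurable, and the two noises may be correlated.

We put $\varepsilon_t=\sqrt{\beta_t}$ and $\rho_t=\alpha_t/\beta_t$. The $L^2(\mathbb P)$ norm is $\|\cdot\|$, the quadratic Wasserstein distance is $W_2$, and the bounded-Lipschitz distance is $d_{BL}$. Jacobians are denoted by $D$. The partial Jacobians $F_x,F_y,G_x,G_y$, when they exist, are evaluated at $0$ unless an argument is shown.

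### 2.2. Applications

The following scalar examples lie outside the existing central limit theorems. In both, $\eta^{(i)}=0$ and $\sigma^{(i)}=s_i$ is constant, with $|s_2|^2=2$. The conclusions are instances of Theorem 3.6 and Corollary 3.7, whose hypotheses follow from Proposition 3.8.

#### 2.2.1. Outer Objectives with Lipschitz Gradients

Piecewise quadratic losses, such as the Huber and squared hinge losses, give hypergradients with kinks. For a simple instance, take $f=\frac12x^2+\frac c2y|y|$ with $0<c<1$, and $g=\frac12(y-x)^2$. Then $F=x+c|y|$ and $G=y-x$.

Let $\mathcal Z$ be standard normal, let $\xi^*<0$ solve $\xi+c\,\mathbb E|\xi+\mathcal Z|=0$, and put $\kappa=\mathbb E\,\mathrm{sign}(\xi^*+\mathcal Z)$. There is a deterministic curve $m_t\sim\xi^*\sqrt{\beta_t}$ such that

$$\frac{x_t-m_t}{\sqrt{\alpha_t}}\xrightarrow{\ \mathcal D\ }\mathcal N\Big(0,\ \frac{|s_1-c\kappa s_2|^2+\mathcal R}{2(1+c\kappa)}\Big).$$

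The constant $\mathcal R$, given in (9), is strictly positive.

#### 2.2.2. Minimax Problems with Penalised Constraints

When $g=-f$, one can take $F=\nabla_xf$ and $G=-\nabla_yf$. Consider $f=\frac12x^2+xy-\frac12y^2-\frac12(y_+)^2$. Both $y^*(x)$ and $\nabla\Phi$ have a kink at the solution.

The rescaled fast iterate converges to the non-Gaussian law

$$\pi(du)\propto\exp\big(\xi^*u-\tfrac12u^2-\tfrac12(u_+)^2\big)\,du,$$

where $\xi^*$ is determined by $\xi^*+\int u\,d\pi=0$. The centred slow iterate is nevertheless Gaussian. The role of the missing Hessian $\nabla^2\Phi(0)$ is played by $1+\mathrm{Var}(\pi)$.

## 3. Main Results

We first decouple the iterates, and then identify the law of the slow one.

### 3.1. Decoupling

**Assumption 3.1.** The learning rates are positive and $C^1$, with $\beta_t\to0$, $\rho_t\to0$ and $|\dot\alpha_t|/\alpha_t+|\dot\beta_t|/\beta_t=o(\alpha_t)$.

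This includes $\alpha_t\propto(\delta_1+t)^{-\eta_1}$ and $\beta_t\propto(\delta_2+t)^{-\eta_2}$ for all $0<\eta_2<\eta_1<1$.

**Assumption 3.2.** The field $H$ is Lipschitz on a closed ball $\mathcal B$ centred at $0$. There are positive definite matrices $P_1,P_2$, a matrix $K$ and $\mu>0$ such that the increments between any two points of $\mathcal B$ satisfy

$$\langle P_1\Delta x,\Delta F\rangle+\langle K\Delta x+P_2\Delta y,\Delta G\rangle\ge\mu|\Delta z|^2.\tag{3}$$

Condition (3) is a derivative-free form of the usual stability hypotheses. By Proposition 3.8, it follows from the convexity conditions of Sharrock (2022), even if the outer one holds only almost everywhere.

We speak of the *smooth regime* when $H$ is $C^1$ near $0$, $H(z)=DH(0)z+O(|z|^2)$ and $\beta_t^2=o(\alpha_t)$.

**Assumption 3.3.** The event $\Omega_0=\{z_t\to0\}$ has positive probability. There are a matrix $s_1$ and a Lipschitz matrix function $s_2$ on $\mathcal B$ such that, almost surely on $\Omega_0$,

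$$|\eta_t^{(1)}|+|\eta_t^{(2)}|=o(\sqrt{\alpha_t}),\qquad\sigma_t^{(1)}-s_1=o(1),\qquad\sigma_t^{(2)}-s_2(z_t)=o(\sqrt{\rho_t}).\tag{4}$$

In the smooth regime, $o(\sqrt{\rho_t})$ may be replaced by $o(1)$.

We modify $H$ and $s_2$ outside $\mathcal B$, if necessary, so that on the whole space $H$ is Lipschitz and satisfies (3), and $s_2$ is bounded and Lipschitz (Appendix A.1). If $\Gamma_{22}:=s_2(0)s_2(0)^T$ is positive definite, we first shrink $\mathcal B$, so that $s_2s_2^T$ can be taken uniformly positive definite. The modification serves only to define the following objects.

For $\theta=(x,\varepsilon)$ with $\varepsilon$ small, the *frozen equation*

$$dY_\tau=-G(x,Y_\tau)\,d\tau-\varepsilon s_2(x,Y_\tau)\,dB_\tau\tag{5}$$

has a unique invariant law $\nu_\theta$. With $Y$ stationary, define

$$\bar F(\theta)=\int F(x,y)\,\nu_\theta(dy),\qquad I_\tau=\frac1\varepsilon\int_0^\tau\big(F(x,Y_r)-\bar F(\theta)\big)dr+s_1B_\tau,$$

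and $Q(\theta)=\lim_{\tau\to\infty}\tau^{-1}\mathrm{Cov}(I_\tau)$. Lemmas A.1 and A.2 justify these definitions.

Put $\bar F_t=\bar F(\cdot,\varepsilon_t)$. Starting from $m_{t_0}=X_{t_0}=0$ at a fixed large time $t_0$, let

$$\dot m_t=-\alpha_t\bar F_t(m_t),\qquad dX_t=-\alpha_t\big[\bar F_t(X_t)\,dt+Q_t^{1/2}d\tilde w_t\big],\qquad Q_t=Q(m_t,\varepsilon_t),\tag{6}$$

where $\tilde w$ is a Brownian motion. Let $\pi_t$ be the law of $Y/\varepsilon_t$ for $Y\sim\nu_{(m_t,\varepsilon_t)}$, and set

$$\zeta_t=\Big(\frac{x_t-m_t}{\sqrt{\alpha_t}},\ \frac{y_t}{\sqrt{\beta_t}}\Big),\qquad V_t=\frac{X_t-m_t}{\sqrt{\alpha_t}}.$$

**Theorem 3.4.** *Under Assumptions 3.1–3.3, $m_t=O(\sqrt{\beta_t})$, $\|V_t\|=O(1)$, and*

$$d_{BL}\big(\mathrm{Law}(\zeta_t\mid\Omega_0),\ \mathrm{Law}(V_t)\otimes\pi_t\big)\longrightarrow0 .$$

*Proof.* See Appendix A. ∎

If the hypotheses hold globally and the bounds in (4) are deterministic, the convergence holds in $W_2$. No boundedness or convergence of the iterates then has to be assumed (Proposition A.5).

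### 3.2. Convergence Rate

For a map $H$ which is Lipschitz near $0$, write

$$H_\varepsilon(\xi,u)=\varepsilon^{-1}H(\varepsilon\xi,\varepsilon u),\qquad \Delta_hH_\varepsilon(\xi,u)=H_\varepsilon(\xi+h,u)-H_\varepsilon(\xi,u).$$

Call a sequence $(\varepsilon_n,\xi_n,\tilde\xi_n,h_n)$ *admissible* if $\varepsilon_n\to0$, $\xi_n$ is bounded, $\tilde\xi_n-\xi_n\to0$ and $0\ne h_n\to0$. We call $H$ *transversal* if, for every admissible sequence and every $\chi\in C_c^\infty(\mathbb R^{d_2})$,

$$\int\big[\Delta_{h_n}H_{\varepsilon_n}(\xi_n,u)-\Delta_{h_n}H_{\varepsilon_n}(\tilde\xi_n,u)\big]\chi(u)\,du=o(|h_n|).\tag{7}$$

In words, smoothing in $y$ alone removes the singularities in $x$. This allows kinks along any finite family of hypersurfaces which can be crossed by moving $y$ (Proposition 3.8).

**Assumption 3.5.** Either (a) $H$ is $C^1$ near $0$, or (b) $H$ is transversal and $\Gamma_{22}$ is positive definite.

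Let $J_t$ be the average of $D\bar F_t$, which exists almost everywhere, over the ball with centre $m_t$ and radius $\sqrt{\alpha_t}$.

If $H$ has one-sided directional derivatives at $0$, put $H_0=(F_0,G_0)=\lim_{\varepsilon\downarrow0}H_\varepsilon$. In that case, let $U^\xi$ be the stationary solution of

$$dU_\tau=-G_0(\xi,U_\tau)\,d\tau-s_2(0)\,dB_\tau,\tag{8}$$

and put $b_0(\xi)=\mathbb EF_0(\xi,U_0^\xi)$.

**Theorem 3.6.** *Let Assumptions 3.1–3.3 and 3.5 hold.*

*(i) With $\Sigma_t=\int_0^\infty e^{-J_t\tau}Q_te^{-J_t^T\tau}d\tau$, which is bounded in $t$,*

$$d_{BL}\big(\mathrm{Law}(\zeta_t\mid\Omega_0),\ \mathcal N(0,\Sigma_t)\otimes\pi_t\big)\longrightarrow0.$$

*(ii) Suppose also that $H$ has one-sided directional derivatives at $0$. Then $b_0$ has a unique zero $\xi^*$, it is differentiable there, and $m_t/\sqrt{\beta_t}\to\xi^*$. Write $U=U^{\xi^*}$, $\pi=\mathrm{Law}(U_0)$, $J=Db_0(\xi^*)$, and*

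$$Q=\lim_{\tau\to\infty}\frac1\tau\mathrm{Cov}\Big(\int_0^\tau F_0(\xi^*,U_r)\,dr+s_1B_\tau\Big),\qquad\Sigma_x=\int_0^\infty e^{-J\tau}Qe^{-J^T\tau}d\tau .$$

*Then, conditionally on $\Omega_0$,*

$$\begin{pmatrix}\alpha_t^{-1/2}(x_t-m_t)\\ \beta_t^{-1/2}\,y_t\end{pmatrix}\xrightarrow{\ \mathcal D\ }\mathcal N(0,\Sigma_x)\otimes\pi .$$

*Proof.* See Appendix B. ∎

The limit is explicit when the inner objective is twice differentiable.

**Corollary 3.7.** *In Theorem 3.6(ii), suppose that $G$ is differentiable at $0$. Then $\pi=\mathcal N(\bar u,\Sigma_y)$, where*

$$\bar u=-G_y^{-1}G_x\xi^*,\qquad\Sigma_y=\int_0^\infty e^{-G_y\tau}\Gamma_{22}e^{-G_y^T\tau}d\tau .$$

*(i) Let $\Gamma_{22}$ be positive definite. Put $A=\int D_uF_0(\xi^*,u)\,\pi(du)$ and $R(u)=F_0(\xi^*,u)-A(u-\bar u)$. Then*

$$Q=\big(s_1-AG_y^{-1}s_2(0)\big)\big(s_1-AG_y^{-1}s_2(0)\big)^T+\mathcal R,\qquad\mathcal R=\int_{-\infty}^\infty\mathbb E\big[R(U_0)R(U_\tau)^T\big]d\tau.\tag{9}$$

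*The matrix $\mathcal R$ is positive semidefinite. It vanishes if and only if $F_0(\xi^*,\cdot)$ is affine.*

*(ii) If $H$ is $C^1$ near $0$, then $\xi^*=0$, $J=F_x-F_yG_y^{-1}G_x$, and (9) holds with $A=F_y$ and $\mathcal R=0$. In the smooth regime, $m_t=O(\beta_t)=o(\sqrt{\alpha_t})$, so $m_t$ may be replaced by $0$.*

*Proof.* See Appendix C. ∎

The last assertion is Theorem 3.9 of Sharrock (2022). We read that theorem with the quadratic remainder assumed by Mokkadem & Pelletier (2006), whose result it extends. Some such condition is needed in order to centre at $x^*$; compare Sarkar & Aggarwal (2026). Its noise hypothesis is convergence of the joint covariance matrix. This gives Assumption 3.3 once the noise is represented through the square root of that matrix.

The hypotheses can be checked with the next result.

**Proposition 3.8.** *Let $H$ be Lipschitz near $0$.*

*(i) Assumption 3.2 holds if $H$ is strongly monotone. It also holds if $G$ is $C^1$, $-G_y$ is Hurwitz, and there are $P_1\succ0$ and $\mu_f>0$ such that*

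$$\big\langle P_1v,(F_x-F_yG_y^{-1}G_x)(z)\,v\big\rangle\ge\mu_f|v|^2\quad\text{for all }v\text{ and almost every }z\text{ near }0 .$$

*In particular, it holds if $H$ is $C^1$ and both $-G_y$ and $-(F_x-F_yG_y^{-1}G_x)$ are Hurwitz.*

*(ii) Transversality is preserved by forming tuples and by composing on the left with a $C^1$ map. The following maps are transversal:*

- *$C^1$ maps;*
- *maps $\ell(y-k(x))$, where $\ell$ is any Lipschitz map and $k$ is $C^1$;*
- *Lipschitz maps which agree with a $C^1$ map on each region where $k_1,\dots,k_p$ have prescribed non-zero signs, where the $k_j$ are real $C^1$ functions with $\nabla_yk_j(0)\ne0$.*

*Proof.* See Appendix C. ∎

## 4. Discussion

Three scalar examples show why the results take the form they do. In each, $G=y$ and $s_2\neq0$ is constant.

First, transversality cannot simply be dropped. For $F=x+\frac12|x|$ and $s_1\ne0$, we have $\bar F_t=F$, $m_t=0$ and $Q_t=|s_1|^2$. By Theorem 3.4, the slow limit is the invariant law of $dV=-F(V)d\tau+|s_1|dB$. Its density is proportional to $\exp(-(v^2+\frac12v|v|)/|s_1|^2)$, so it is not Gaussian.

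Second, the covariance in Theorem 3.6(i) need not converge. Take $F=x+y\sin^2(\log\log(1/|y|))$ near $0$. For every $\kappa\in[0,1]$, there is a sequence of times along which $F_{\varepsilon_t}(\xi,u)\to\xi+\kappa u$. The proof of Theorem 3.6(ii) applies along that sequence and gives $\Sigma_t\to\frac12|s_1-\kappa s_2|^2$.

Third, strong monotonicity of $G(x,\cdot)$ and of $F(x,y^*(x))$ does not make the averaged drift stable. Let $F(x,y)$ be $x$ minus twice the projection of $x$ onto $[-|y|,|y|]$. Then $F(x,y^*(x))=x$, but $b_0'(0)=-1$ and $b_0$ has at least three zeros. This is why we impose the joint condition (3).

We have not treated Markovian noise, the boundary rate $\alpha_t\propto1/t$, or discrete time. Also, $m_t$ depends on the unknown fields, so it would have to be estimated before Theorem 3.6 could give confidence regions for $x^*$.

## A. Proof of Theorem 3.4

Constants $c,C>0$ may change from line to line, and inequalities are asserted for large $t$ and small $\varepsilon$. We write $|v|_P^2=\langle Pv,v\rangle$.

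### A.1. Preliminaries

*Extension.* Let $M=\begin{pmatrix}P_1&0\\K&P_2\end{pmatrix}$, so that (3) reads $\langle M\Delta z,\Delta H\rangle\ge\mu|\Delta z|^2$. Let $\Pi$ be the projection onto $\mathcal B$. Replace $s_2(z)$ by $s_2(\Pi z)$, and $H(z)$ by $H(\Pi z)+\Lambda M^{-T}(z-\Pi z)$.

For two points $z,z'$, put $p=\Pi z-\Pi z'$ and $q=z-z'-p$. Then $\langle p,q\rangle\ge0$. For large $\Lambda$, the new field therefore satisfies

$$\langle M\Delta z,\Delta H\rangle\ge\mu|p|^2-C|p||q|+\Lambda|q|^2\ge\tfrac\mu4|\Delta z|^2 .$$

We rename $\mu/4$ as $\mu$.

*A Gronwall bound.* Assumption 3.1 gives $(1/\alpha)'\to0$, and hence $\int^\infty\alpha=\infty$. Let $k$ be a product of real powers of $\alpha$ and $\beta$, so that $\dot k/k=o(\alpha)$. Let $\gamma$ be $\alpha$ or $\beta$. For $u,e\ge0$, differentiating $u/k$ shows that

$$\dot u\le-c\gamma u+\gamma ke\quad\Longrightarrow\quad\limsup u/k\le c^{-1}\limsup e.\tag{10}$$

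### A.2. The Frozen Equation

Taking $\Delta x=0$ in (3) shows that $P_2G(x,\cdot)$ is strongly monotone. Thus $G(x,\cdot)$ has a unique zero $y^*(x)$, and $|y^*(x)|\le C|x|$. For fixed $\theta=(x,\varepsilon)$, put $U=Y/\varepsilon$ and $[u]=1+|u-y^*(x)/\varepsilon|$. We write $\mathbb E_u$ for expectation given $U_0=u$.

**Lemma A.1.** *The following hold uniformly in $x$ and in small $\varepsilon$.*

*(a) Let $Y$ solve (5), and let $dY'=-(G(x,Y')+p_\tau)d\tau-(\varepsilon s_2(x,Y')+q_\tau)dB$. Then*

$$\|Y_\tau-Y'_\tau\|\le Ce^{-c\tau}\|Y_0-Y_0'\|+C\sup_{r\le\tau}(\|p_r\|+\|q_r\|).$$

*Here $x$ may be a square-integrable random variable which is known at time $0$.*

*(b) There is a unique invariant law $\nu_\theta$. Moreover $\sup_\tau\mathbb E_u[U_\tau]^4\le C[u]^4$, and $\mathbb E[U_0]^4\le C$ in stationarity.*

*(c) Stationary solutions for $\theta$ and $\theta'$ can be driven by the same $B$ so that $\sup_\tau\|Y_\tau-Y'_\tau\|\le C|\theta-\theta'|$. The function $\bar F$ is Lipschitz, and $|\bar F(0,\varepsilon)|\le C\varepsilon$.*

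*(d) $\langle P_1(x-x'),\bar F(x,\varepsilon)-\bar F(x',\varepsilon)\rangle\ge\frac\mu2|x-x'|^2$.*

*Proof.* For $\Delta=Y-Y'$, Itô's formula and Young's inequality give

$$\tfrac d{d\tau}\mathbb E|\Delta|_{P_2}^2\le-(\mu-C\varepsilon^2)\|\Delta\|^2+C(\|p\|^2+\|q\|^2).$$

This proves (a). With $p=q=0$, the transition kernel at a large time is a strict contraction for $W_2$. This gives the invariant law, which attracts every initial point.

For $S=|U-y^*(x)/\varepsilon|_{P_2}^2$, boundedness of $s_2$ gives $\frac d{d\tau}\mathbb ES^2\le-c\,\mathbb ES^2+C$. Together with Fatou's lemma, this proves (b).

For (c), apply (a) with $p=G(x',Y')-G(x,Y')$ and $q=\varepsilon's_2(x',Y')-\varepsilon s_2(x,Y')$. Letting $\tau\to\infty$ gives $W_2(\nu_\theta,\nu_{\theta'})\le C|\theta-\theta'|$. Now start from an optimal coupling and apply (a) again. The assertions about $\bar F$ follow from this coupling and from (b).

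For (d), use the coupling in (c) with $\varepsilon'=\varepsilon$. The function

$$\Theta(\tau)=\mathbb E\big(\langle K\Delta x,\Delta Y_\tau\rangle+\tfrac12|\Delta Y_\tau|_{P_2}^2\big)$$

is bounded, and $\Theta'=-\mathbb E\langle K\Delta x+P_2\Delta Y,\Delta G\rangle+O(\varepsilon^2|\Delta x|^2)$. Taking expectations in (3) gives

$$\langle P_1\Delta x,\Delta\bar F\rangle\ge(\mu-C\varepsilon^2)|\Delta x|^2+\Theta'(\tau).$$

Average over $\tau\in[0,T]$ and let $T\to\infty$. ∎

**Lemma A.2.** *The limit $Q(\theta)$ exists and is bounded, and $\|I_\tau\|\le C(1+\sqrt\tau)$. Furthermore,*

$$|\tau^{-1}\mathrm{Cov}(I_\tau)-Q(\theta)|\le C\tau^{-1/2}\quad(\tau\ge1),\tag{11}$$

$$|Q(\theta)-Q(\theta')|\le C(|\theta-\theta'|/\varepsilon)^{1/2},\tag{12}$$

$$\lim_{\tau\to\infty}\ \sup_\theta\ W_2\big(\mathrm{Law}(I_\tau/\sqrt\tau),\mathcal N(0,Q(\theta))\big)=0.\tag{13}$$

*Proof.* Define

$$\varphi(u)=\frac1\varepsilon\int_0^\infty\big(\mathbb E_uF(x,\varepsilon U_\tau)-\bar F(\theta)\big)d\tau.\tag{14}$$

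By Lemma A.1, the integral converges, $\varphi$ is $C$-Lipschitz, and $|\varphi(u)|\le C[u]$. By the Markov property, $\mathcal M_\tau=I_\tau+\varphi(U_\tau)-\varphi(U_0)$ is a martingale. In stationarity it has stationary increments, $\mathbb E|\mathcal M_1|^4\le C$, and $\|I_\tau-\mathcal M_{\lfloor\tau\rfloor}\|\le C$. Hence $Q(\theta)=\mathrm{Cov}(\mathcal M_1)$, and both (11) and the bound on $\|I_\tau\|$ follow.

For (12), we may assume $0<\delta:=|\theta-\theta'|/\varepsilon\le1$. The coupling in Lemma A.1(c) gives $\|I_\tau-I'_\tau\|\le C\tau\delta$. By (11),

$$|Q(\theta)-Q(\theta')|\le C(\tau^{-1/2}+\tau^{1/2}\delta).$$

Take $\tau=1/\delta$.

For (13), let $v(u)=\mathbb E_u\mathcal M_1\mathcal M_1^T$. Then $|v(u)|\le C[u]^2$, and Lemma A.1(a) gives $|v(u)-v(u')|\le C|u-u'|([u]+[u'])$. Coupling with a stationary solution and using the Cauchy–Schwarz inequality, we get

$$|\mathbb E_uv(U_n)-Q(\theta)|\le Ce^{-cn}[u]^2 .$$

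The stationary sequence $v(U_j)$ thus has exponentially decaying covariances, and

$$\Big\|\frac1n\sum_{j<n}v(U_j)-Q(\theta)\Big\|\le Cn^{-1/2}.$$

Take any $\tau_i\to\infty$ and $\theta_i$, and pass to a subsequence along which $Q(\theta_i)$ converges. A martingale difference array has asymptotically normal sums if it satisfies the Lindeberg condition and its summed conditional covariances converge in probability to a constant (Hall & Heyde, 1980, Corollary 3.1). Here the Lindeberg condition follows from the fourth moment bound. Second moments converge by (11), so the convergence holds in $W_2$. Since the sequences were arbitrary, (13) follows. ∎

### A.3. Moment Bounds

Until Section A.6 we work in the *global setting*. This means that $z$ solves (2) on some interval $[T,\infty)$ with the extended field, that $z_T\in L^2$, and that the three errors in (4) are bounded everywhere by bounded deterministic functions of the orders displayed in (4).

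**Lemma A.3.** *We have $\|z_t\|\le C\varepsilon_t$, $|m_t|\le C\varepsilon_t$, $\bar F_t(m_t)=o(\varepsilon_t)$ and $\|X_t-m_t\|\le C\sqrt{\alpha_t}$. For the first bound, it suffices that the $\sigma^{(i)}$ are bounded and that $\eta^{(i)}=O(\sqrt{\alpha_t})$.*

*Proof.* Let

$$\mathcal V_t=\alpha_t^{-1}|x_t|_{P_1}^2+\beta_t^{-1}\big(2\langle Kx_t,y_t\rangle+|y_t|_{P_2}^2\big).$$

Since $\rho_t\to0$, this is comparable to $|x_t|^2/\alpha_t+|y_t|^2/\beta_t$. Its drift is

$$-2\langle P_1x,F+\eta^{(1)}\rangle-2\langle Kx+P_2y,G+\eta^{(2)}\rangle-2\rho\langle K(F+\eta^{(1)}),y\rangle+o(1)|z|^2+O(\beta).$$

By (3), applied to the pair $z_t$ and $0$,

$$\tfrac d{dt}\mathbb E\mathcal V\le-\mu\|z\|^2+C\beta\le-c\alpha\,\mathbb E\mathcal V+C\beta .$$

By (10), $\mathbb E\mathcal V\le C\beta/\alpha$, so $\|x\|^2\le C\beta$. It follows that $\frac d{dt}\mathbb E|y|_{P_2}^2\le-c\beta\,\mathbb E|y|_{P_2}^2+C\beta^2$, and hence $\|y\|^2\le C\beta$.

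By Lemma A.1(c) and (d), $\bar F(\cdot,\varepsilon)$ has a unique zero $\bar x(\varepsilon)$. This zero is Lipschitz in $\varepsilon$, and $|\bar x(\varepsilon)|\le C\varepsilon$. The function $u=|m_t-\bar x(\varepsilon_t)|_{P_1}$ satisfies $\dot u\le-c\alpha u+C|\dot\varepsilon|$ almost everywhere, and $\dot\varepsilon=o(\alpha\varepsilon)$. Thus $u=o(\varepsilon)$, which gives both claims about $m$.

Finally, $u=\mathbb E|X_t-m_t|_{P_1}^2$ satisfies $\dot u\le-c\alpha u+C\alpha^2$. Apply (10) once more. ∎

### A.4. One Block

We freeze the slow variable for a time comparable to the geometric mean of the two timescales. Fix $\lambda\ge1$ and let $\ell_t=\lambda(\alpha_t\beta_t)^{-1/2}$. A *block* is an interval $[t,t']$ with $\ell_t\le t'-t\le3\ell_t$.

In this section and the next, $C$ does not depend on $\lambda$. The symbols $o(\cdot)$ and $O(\cdot)$ refer to $t\to\infty$ with $\lambda$ fixed, uniformly over blocks.

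Write $\alpha,\beta,\varepsilon,\rho$ for the values at time $t$, and set

$$a=\alpha(t'-t)\in[\lambda\sqrt\rho,\,3\lambda\sqrt\rho],\qquad N=\beta(t'-t)=a/\rho .$$

Then $a\to0$ and $N\to\infty$, and

$$a\varepsilon\le3\lambda\sqrt\alpha,\qquad\rho\varepsilon\le a\sqrt\alpha/\lambda,\qquad\rho\varepsilon\sqrt N=\sqrt{\alpha a}.\tag{15}$$

By Assumption 3.1 and Lemma A.3, for $r\in[t,t']$,

$$|\alpha_r/\alpha-1|+|\beta_r/\beta-1|=o(a),\qquad|m_r-m_t|+|\varepsilon_r-\varepsilon|=o(a\varepsilon)=o(\sqrt\alpha).\tag{16}$$

**Lemma A.4.** *Let $d=\|x_t-m_t\|$. On an enlarged probability space,*

$$x_{t'}=x_t-a\bar F_t(x_t)-\sqrt{\alpha a}\,Z+\mathcal E,\tag{17}$$

*where $\mathbb E(Z\mid x_t)=0$, $\|Z\|\le C$, and $\|\mathcal E\|\le a\sqrt\alpha\,(C/\lambda+o(1))+Ca^2d$. If $d=O(\sqrt\alpha)$, then in addition:*

*(a) $\mathbb E\,W_2^2\big(\mathrm{Law}(Z\mid x_t),\mathcal N(0,Q_t)\big)\to0$;*

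*(b) $\|x_{t'}-x_t\|=o(\sqrt\alpha)$;*

*(c) $\|y_{t'}-Y_N\|=o(\varepsilon)$, for a variable $Y_N$ whose conditional law given $x_t$ is $\nu_{(x_t,\varepsilon)}$.*

*Proof.* For $\tau\in[0,N]$, put $\hat z_\tau=z_{t+\tau/\beta}$ and $B_\tau=\varepsilon(w_{t+\tau/\beta}-w_t)$. Then $B$ is a Brownian motion, and

$$\begin{aligned}
d\hat x&=-\rho\big[(F(\hat z)+e_1)d\tau+\varepsilon(s_1+e_3)dB\big],\\
d\hat y&=-(G(\hat z)+e_2)d\tau-\varepsilon(s_2(\hat z)+e_4)dB.
\end{aligned}$$

The $e_i$ collect the errors in (4) and the variation of the learning rates. By (15), (16) and Lemma A.3, uniformly in $\tau$,

$$\|e_1\|+\|e_2\|+\varepsilon\|e_4\|=o(\sqrt\alpha),\qquad\|e_3\|=o(1).$$

Using an independent random variable, draw $Y_0$ from $\nu_{(x_t,\varepsilon)}$. Let $Y$ solve (5) with $\theta=(x_t,\varepsilon)$, driven by $B$. Given $\mathcal F_t$, this solution is stationary. Let $I$ be the corresponding functional.

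Put $\mathcal D=\sup_{\tau\le N}\|\hat x_\tau-x_t\|$, which is finite. Since $\|y_t-Y_0\|\le C\varepsilon$, Lemma A.1(a) gives

$$\|\hat y_\tau-Y_\tau\|\le C\varepsilon e^{-c\tau}+C\mathcal D+o(\sqrt\alpha).\tag{18}$$

The slow equation can be written as

$$\hat x_\tau-x_t=-\rho\tau\bar F_t(x_t)-\rho\varepsilon\Big(I_\tau+\int_0^\tau e_3\,dB\Big)+\mathcal E_\tau,\tag{19}$$

where $\mathcal E_\tau=-\rho\int_0^\tau\big(F(\hat z_r)-F(x_t,Y_r)+e_1\big)dr$. By (18),

$$\|\mathcal E_\tau\|\le C\rho\varepsilon+Ca\mathcal D+o(a\sqrt\alpha).\tag{20}$$

Lemma A.3 gives $\|\bar F_t(x_t)\|\le Cd+o(\varepsilon)$. Insert these bounds and Lemma A.2 into (19), and use (15). This yields $\mathcal D\le Cad+Ca\mathcal D+o(\sqrt\alpha)$. As $a\to0$,

$$\mathcal D\le Cad+o(\sqrt\alpha).\tag{21}$$

Take $Z=N^{-1/2}(I_N+\int_0^Ne_3\,dB)$ and $\mathcal E=\mathcal E_N$. Conditional stationarity gives $\mathbb E(Z\mid x_t)=0$. The remaining claims in (17) follow from (15) and (19)–(21).

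Now suppose $d=O(\sqrt\alpha)$. Then (21) gives (b), and (18) gives (c). For (a), the contribution of $e_3$ to $Z$ is $o(1)$ in $L^2$. By (13), the conditional law of $I_N/\sqrt N$ is uniformly close to $\mathcal N(0,Q(x_t,\varepsilon))$. Finally, $Q(x_t,\varepsilon)-Q_t$ is bounded, and it tends to zero in probability by (12), because $d=o(\varepsilon)$. ∎

The processes in (6) have similar expansions. By Lemma A.3 and (15), $\|X_r-X_t\|=o(\sqrt\alpha)$ on a block. Using (12), (16) and the Lipschitz continuity of $\bar F$, we obtain

$$\begin{aligned}
m_{t'}&=m_t-a\bar F_t(m_t)+o(a\sqrt\alpha),\\
X_{t'}&=X_t-a\bar F_t(X_t)-\sqrt{\alpha a}\,Z'+\mathcal E',\qquad\|\mathcal E'\|=o(a\sqrt\alpha).
\end{aligned}\tag{22}$$

Here $Z'$ is independent of $X_t$ and has law $\mathcal N(0,Q_t+o(1))$.

### A.5. The Global Setting

**Proposition A.5.** *In the global setting, $W_2\big(\mathrm{Law}(\zeta_t),\mathrm{Law}(V_t)\otimes\pi_t\big)\to0$.*

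*Proof.* Take $t_1$ large and $t_{k+1}=t_k+\ell_{t_k}$. A subscript $k$ refers to the block $[t_k,t_{k+1}]$. Note that $\sum a_k=\infty$ and $\alpha_k/\alpha_{k+1}=1+o(a_k)$. By Lemma A.1, the map $x\mapsto x-a_k\bar F_{t_k}(x)$ contracts $|\cdot|_{P_1}$ by a factor $1-ca_k$.

Suppose that non-negative numbers satisfy

$$u_{k+1}\le\big[(1-ca_k)^2u_k^2+C\alpha_ka_k\omega_k^2\big]^{1/2}+C\delta_ka_k\sqrt{\alpha_k}.\tag{23}$$

Squaring and using Young's inequality gives $u_{k+1}^2\le(1-ca_k)u_k^2+C\alpha_ka_k(\omega_k^2+\delta_k^2)$. Consequently,

$$\limsup u_k/\sqrt{\alpha_k}\le C\limsup(\omega_k+\delta_k).\tag{24}$$

We apply this twice.

*Step 1: the size of the fluctuations.* Let $u_k^2=\mathbb E|x_{t_k}-m_{t_k}|_{P_1}^2$. Lemma A.3 gives $d\le C\varepsilon$, so $a^2d=O(a\sqrt\alpha)$ by (15). Subtract the first line of (22) from (17), and use $\mathbb E(Z\mid x_t)=0$. We obtain (23) with bounded $\omega_k$ and $\delta_k$. Thus $d=O(\sqrt\alpha)$ at the times $t_k$, and all of Lemma A.4 applies to blocks which start at these times.

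*Step 2: the slow marginal.* Now let $u_k$ be the $W_2$ distance, for the norm $|\cdot|_{P_1}$, between the laws of $x_{t_k}$ and $X_{t_k}$. Couple these two variables optimally. Given the pair, draw $(Z,Z')$ from an optimal coupling of $\mathrm{Law}(Z\mid x_{t_k})$ and $\mathrm{Law}(Z')$. Such couplings can be chosen measurably (Villani, 2009, Corollary 5.22).

The pairs $(x_{t_k},Z)$ and $(X_{t_k},Z')$ then have the correct laws, and $Z-Z'$ has conditional mean zero. Use (17) and (22), and treat $\mathcal E$ and $\mathcal E'$ by the triangle inequality for $W_2$. This gives (23) with $\omega_k\to0$ and $\limsup\delta_k\le C/\lambda$. Hence

$$\limsup u_k/\sqrt{\alpha_k}\le C/\lambda .$$

*Step 3: the joint law.* For large $t$, choose $k$ with $t\in[t_{k+1},t_{k+2})$. Then $[t_k,t]$ is a block. Over it, $x$, $X$ and $m$ each change by $o(\sqrt{\alpha_t})$ in $L^2$, and $\|y_t-Y_N\|=o(\varepsilon_t)$.

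By Lemma A.1(c), (16) and Step 1,

$$\big\|W_2\big(\mathrm{Law}(Y_N\mid x_{t_k}),\ \nu_{(m_t,\varepsilon_t)}\big)\big\|=O(\sqrt{\alpha_t})=o(\varepsilon_t).$$

A conditional optimal coupling therefore replaces $Y_N/\varepsilon_t$, at cost $o(1)$ in $L^2$, by a variable with law $\pi_t$ which is independent of $x_{t_k}$. By Step 2, the distance in the proposition has upper limit at most $C/\lambda$. That distance does not depend on $\lambda$, so we may let $\lambda\to\infty$. ∎

### A.6. The Smooth Regime and Localisation

*The smooth regime.* Consider the global setting in the smooth regime, with only $\sigma_t^{(2)}-s_2(z_t)=o(1)$. Let $z'$ solve (2) from the same initial value, with $\eta^{(i)}=0$, $\sigma^{(1)}=s_1$ and $\sigma^{(2)}=s_2(z')$. Proposition A.5 applies to $z'$, and $\|z_t\|+\|z'_t\|\le C\varepsilon_t$ by Lemma A.3.

Put $J=F_x-F_yG_y^{-1}G_x$. The infinitesimal form of (3), in the directions $(0,u)$ and $(v,-G_y^{-1}G_xv)$, shows that $-G_y$ and $-J$ are Hurwitz. Write $\Delta z=z-z'$. We eliminate the fast variable as in the linear theory (Konda & Tsitsiklis, 2004), setting $v=\Delta x-\rho_tF_yG_y^{-1}\Delta y$. Since $H(z)-DH(0)z=O(|z|^2)$ globally,

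$$dv=-\alpha_t\big[(Jv+p_t)\,dt+q_t\,dw\big],$$

where $\mathbb E|p_t|\le C(\beta_t+\rho_t\varepsilon_t)+o(\sqrt{\alpha_t})=o(\sqrt{\alpha_t})$ and $\|q_t\|\to0$.

Variation of constants, the Itô isometry and (10) give $\mathbb E|v_t|=o(\sqrt{\alpha_t})$. Hence $\mathbb E|\Delta x_t|=o(\sqrt{\alpha_t})$. Likewise,

$$d\Delta y=-\beta_t[(G_y\Delta y+p'_t)dt+q'_t\,dw]$$

with $\mathbb E|p'_t|=o(\varepsilon_t)$ and $\|q'_t\|\to0$, so $\mathbb E|\Delta y_t|=o(\varepsilon_t)$. Thus Proposition A.5 holds for $z$ with $d_{BL}$ in place of $W_2$.

*Localisation.* Return to the hypotheses of Theorem 3.4. Let $e_t$ be the sum of the norms of the three errors in (4), each divided by its stated order. Then $e_t\to0$ almost surely on $\Omega_0$.

Fix $\kappa>0$. By Egorov's theorem, there are an event $E\subset\Omega_0$ with $\mathbb P(\Omega_0\setminus E)\le\kappa$, a time $T$, and a deterministic function $\bar e_t\downarrow0$ with the following property. On $E$, for all $t\ge T$, we have $z_t\in\operatorname{int}\mathcal B$ and $e_t\le\bar e_t$.

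Multiply the original error processes $\eta^{(i)}$, $\sigma^{(1)}-s_1$ and $\sigma^{(2)}-s_2(z)$ by $1\{e_t\le\bar e_t\}$. Let $\tilde z$ solve the extended system with these error processes, starting from $z_T1\{z_T\in\mathcal B\}$. Then $\tilde z$ is in the global setting. By pathwise uniqueness, up to the first time at which either of the two conditions above fails, $\tilde z=z$ on $E$.

Let $A\in\mathcal F_{T'}$ with $T'\ge T$ and $\mathbb P(A)>0$. Under $\mathbb P(\cdot\mid A)$, the process $\tilde z$ is still in the global setting on $[T',\infty)$. Hence

$$d_{BL}\big(\mathrm{Law}(\tilde\zeta_t\mid A),\ \mathrm{Law}(V_t)\otimes\pi_t\big)\to0.$$

We can choose $T'$ and $A$ so that $\mathbb P(A\triangle\Omega_0)\le\kappa$. The distance in Theorem 3.4 then has upper limit at most $C\kappa/\mathbb P(\Omega_0)$. Let $\kappa\to0$. The bounds on $m_t$ and $V_t$ are in Lemma A.3. ∎

## B. Proof of Theorem 3.6

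Put $b_\varepsilon(\xi)=\varepsilon^{-1}\bar F(\varepsilon\xi,\varepsilon)$. For $x=\varepsilon\xi$, the frozen equation for $U=Y/\varepsilon$ is

$$dU=-G_\varepsilon(\xi,U)\,d\tau-s_2(\varepsilon\xi,\varepsilon U)\,dB.\tag{25}$$

We denote its generator by $\mathcal L$ and its invariant law by $\pi_{\xi,\varepsilon}$. Thus $b_\varepsilon(\xi)=\pi_{\xi,\varepsilon}(F_\varepsilon(\xi,\cdot))$.

### B.1. Smoothing of the Averaged Drift

We use three facts from Gilbarg & Trudinger (2001). They concern a uniformly elliptic operator $\mathcal A$ on a ball $O$, with Lipschitz coefficients and no zeroth-order term. The constants depend only on $O$, the exponents, the ellipticity constant and the Lipschitz norms of the coefficients.

- **(E1)** For Lipschitz $\mathsf g$ and continuous boundary data, $\mathcal A\psi=\mathsf g$ has a solution in $C^2(O)\cap C(\bar O)$. It lies in $C^2(\bar O)$ if the boundary data vanish (Theorems 6.13 and 6.14).
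- **(E2)** On the concentric ball of half the radius, its $C^{2,1/2}$ norm is at most $C(\sup|\psi|+|\mathsf g|_{C^{0,1/2}})$ (Corollary 6.3).
- **(E3)** For bounded measurable $\mathsf g$, zero boundary data and $p>d_2$, there is a unique solution in $W^{2,p}(O)$. Its $W^{2,p}$ norm is at most $C|\mathsf g|_{L^\infty}$ (Theorems 9.1, 9.13 and 9.15).

**Lemma B.1.** *Under Assumption 3.5, every admissible sequence satisfies*

$$\Delta_{h_n}b_{\varepsilon_n}(\xi_n)-\Delta_{h_n}b_{\varepsilon_n}(\tilde\xi_n)=o(|h_n|).$$

*Proof in case (a).* Let $J=F_x-F_yG_y^{-1}G_x$ and $\mathsf R(z)=F(z)-F_yG_y^{-1}G(z)-Jx$. This map is Lipschitz, it is $C^1$ near $0$, and $D\mathsf R(0)=0$. Stationarity gives $\int G(x,y)\,\nu_\theta(dy)=0$, so

$$\bar F(\theta)=Jx+\int\mathsf R(x,y)\,\nu_\theta(dy).\tag{26}$$

Let $Y,Y'$ be optimally coupled samples of the invariant laws at $x=\varepsilon_n\xi_n$ and $x'=\varepsilon_n(\xi_n+h_n)$. Both tend to $0$ in probability, and $\|Y-Y'\|\le C\varepsilon_n|h_n|$. We have

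$$|\mathsf R(x',Y')-\mathsf R(x,Y)|\le\kappa_n(\varepsilon_n|h_n|+|Y-Y'|),$$

where $\kappa_n$ is bounded and tends to $0$ in probability. The Cauchy–Schwarz inequality gives $\Delta_{h_n}b_{\varepsilon_n}(\xi_n)=Jh_n+o(|h_n|)$. The same holds at $\tilde\xi_n$.

*Proof in case (b). Step 1: the Poisson equation.* Let $\varphi$ be given by (14). On any ball, use (E1) to solve $\mathcal L\psi=b_\varepsilon(\xi)-F_\varepsilon(\xi,\cdot)$ with boundary data $\varphi$. Up to the exit time from the ball, $(\psi-\varphi)(U_\tau)$ is a bounded martingale, and it vanishes at that time. Hence $\psi=\varphi$.

Thus $\varphi\in C^2$ and $\mathcal L\varphi=b_\varepsilon(\xi)-F_\varepsilon(\xi,\cdot)$. By (E2), $D\varphi$ is locally Lipschitz, uniformly for bounded $\xi$ and small $\varepsilon$.

When $\xi$ is replaced by $\tilde\xi$, the integrand $\mathbb E_uF_\varepsilon(\xi,U_\tau)-b_\varepsilon(\xi)$ in (14) changes by at most

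$$C\min\{|\xi-\tilde\xi|,\ (1+|u|)e^{-c\tau}\},$$

by Lemma A.1. So the functions $\varphi_n$ and $\tilde\varphi_n$ belonging to $(\xi_n,\varepsilon_n)$ and $(\tilde\xi_n,\varepsilon_n)$ satisfy $\varphi_n-\tilde\varphi_n\to0$ locally uniformly.

*Step 2: a response formula.* Modify (25) by replacing $\xi$ with $\xi+h$ in the drift only. Let $\mathcal L'$ be the resulting generator, and $\pi'$ its invariant law, which exists by the argument of Lemma A.1. Part (a) of that lemma gives $W_2(\pi',\pi_{\xi+h,\varepsilon})\le C\varepsilon|h|$.

We have $\mathcal L'\varphi=b_\varepsilon(\xi)-F_\varepsilon(\xi,\cdot)-D\varphi\,\Delta_hG_\varepsilon(\xi,\cdot)$. This function has linear growth and $D\varphi$ is bounded, so Itô's formula gives $\pi'(\mathcal L'\varphi)=0$. Therefore

$$\frac{\Delta_hb_\varepsilon(\xi)}{|h|}=\pi'(\mathsf g)+O(\varepsilon),\qquad\mathsf g=\frac{\Delta_hF_\varepsilon(\xi,\cdot)-D\varphi\,\Delta_hG_\varepsilon(\xi,\cdot)}{|h|}.\tag{27}$$

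The functions $\mathsf g$ are uniformly bounded, and each of them is locally Lipschitz.

*Step 3: compactness.* Let $(\mathcal L'_n,\pi'_n,\mathsf g_n)$ belong to $(\varepsilon_n,\xi_n,h_n)$, and use tildes for $(\varepsilon_n,\tilde\xi_n,h_n)$. Every subsequence has a further subsequence along which the following hold.

- The coefficients of $\mathcal L'_n$ and $\tilde{\mathcal L}'_n$ converge locally uniformly to those of a single operator $\mathcal L_\infty$, by the Arzelà–Ascoli theorem.
- The laws $\pi'_n$ and $\tilde\pi'_n$ converge weakly to a single law $\pi_\infty$, by Lemma A.1.
- The functions $D\varphi_n$ and $D\tilde\varphi_n$ converge locally uniformly to the same limit, by Step 1.
- The functions $\Delta_{h_n}H_{\varepsilon_n}(\xi_n,\cdot)/|h_n|$ and $\Delta_{h_n}H_{\varepsilon_n}(\tilde\xi_n,\cdot)/|h_n|$ converge weak-$*$ in $L^\infty$. Their limits agree, by (7).

It follows that $\mathsf g_n$ and $\tilde{\mathsf g}_n$ have a common weak-$*$ limit $\mathsf g_\infty$.

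*Step 4: passage to the limit.* Fix $\chi\in C_c^\infty$ with $0\le\chi\le1$, and an open ball $O$ containing its support. Let $\psi_n\in C^2(\bar O)$ solve $\mathcal L'_n\psi_n=\mathsf g_n$ with zero boundary data.

By (E3), the sequence $\psi_n$ is bounded in $W^{2,p}(O)$, and so it is precompact in $C^1(\bar O)$. Every limit point solves $\mathcal L_\infty\psi=\mathsf g_\infty$ in $W^{2,p}(O)$ with zero boundary data. That solution is unique, so $\psi_n\to\psi$ in $C^1(\bar O)$.

Let $\Gamma_n(u)=(s_2s_2^T)(\varepsilon_n\xi_n,\varepsilon_nu)$. Since $\pi'_n(\mathcal L'_n(\chi\psi_n))=0$,

$$\pi'_n(\chi\mathsf g_n)=-\pi'_n\big(\psi_n\mathcal L'_n\chi+D\psi_n\Gamma_n\nabla\chi\big)\longrightarrow-\pi_\infty\big(\psi\mathcal L_\infty\chi+D\psi\,\Gamma_{22}\nabla\chi\big).$$

The same argument gives the same limit for $\tilde\pi'_n(\chi\tilde{\mathsf g}_n)$. The laws are tight and the functions are uniformly bounded, so letting $\chi\uparrow1$ gives $\pi'_n(\mathsf g_n)-\tilde\pi'_n(\tilde{\mathsf g}_n)\to0$. The lemma now follows from (27). ∎

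### B.2. Proof of Part (i)

Let $\xi_t=m_t/\varepsilon_t$, which is bounded. By Lemma B.1, there is a function $\omega$ with $\omega(\delta)\to0$ as $\delta\to0$ such that

$$|\Delta_hb_\varepsilon(\xi)-\Delta_hb_\varepsilon(\tilde\xi)|\le\omega(\delta)|h|$$

whenever $|\xi|\le1+\sup_t|\xi_t|$ and $\varepsilon,|h|,|\xi-\tilde\xi|\le\delta$. Letting $h\to0$ gives $|Db_\varepsilon(\xi)-Db_\varepsilon(\tilde\xi)|\le\omega(\delta)$ at points of differentiability.

Now $J_t$ is the average of $Db_{\varepsilon_t}$ over the ball with centre $\xi_t$ and radius $\sqrt{\rho_t}$. So, for each small $\delta$ and all large $t$,

$$|b_{\varepsilon_t}(\xi_t+h)-b_{\varepsilon_t}(\xi_t)-J_th|\le\omega(\delta)|h|\qquad(|h|\le\delta/2).\tag{28}$$

By Lemma A.1, $J_t$ is bounded and $\langle P_1v,J_tv\rangle\ge\frac\mu2|v|^2$. Hence $|e^{-J_t\tau}|\le Ce^{-c\tau}$, and $\Sigma_t$ is bounded.

By (6),

$$dV_r=-\alpha_r(J_rV_r+p_r)\,dr-\sqrt{\alpha_r}\,Q_r^{1/2}d\tilde w_r,$$

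where

$$p_r=\rho_r^{-1/2}\big[b_{\varepsilon_r}(\xi_r+\sqrt{\rho_r}V_r)-b_{\varepsilon_r}(\xi_r)\big]-J_rV_r+o(1)V_r .$$

Use (28) on the event $\sqrt{\rho_r}|V_r|\le\delta/2$, and the Lipschitz bound on its complement. Since $\|V_r\|\le C$, we get $\limsup\mathbb E|p_r|\le C\omega(\delta)$. Thus $\mathbb E|p_r|\to0$.

Fix $T$, and define $t_-$ by $\int_{t_-}^t\alpha=T$. Uniformly for $r\in[t_-,t]$, Assumption 3.1 and Lemma A.3 give $|m_r-m_t|+|\varepsilon_r-\varepsilon_t|=o(\varepsilon_t)$. By (12), $Q_r-Q_t\to0$. Since $\bar F$ is Lipschitz,

$$b_{\varepsilon_r}(\xi_r+h)-b_{\varepsilon_t}(\xi_t+h)\to0$$

uniformly for $|h|\le1$. Applying (28) with $|h|=\delta/2$ gives $\limsup|J_r-J_t|\le2\omega(\delta)$. So $J_r-J_t\to0$ as well.

We may therefore replace $J_r$ and $Q_r$ by $J_t$ and $Q_t$ on $[t_-,t]$. By variation of constants, $V_t$ is within $Ce^{-cT}+o(1)$ in $L^1$ of a centred Gaussian vector with covariance $\int_0^Te^{-J_t\tau}Q_te^{-J_t^T\tau}d\tau$. Let $t\to\infty$ and then $T\to\infty$. This gives $d_{BL}(\mathrm{Law}(V_t),\mathcal N(0,\Sigma_t))\to0$, and Theorem 3.4 completes the proof. ∎

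### B.3. Proof of Part (ii)

The maps $H_\varepsilon$ have a common Lipschitz constant. Hence $H_\varepsilon\to H_0$ locally uniformly, and $H_0$ is Lipschitz and satisfies (3).

Lemmas A.1 and A.2 apply to (8). Indeed, (8) is a frozen equation with $\varepsilon=1$ and a constant diffusion coefficient, and smallness of $\varepsilon$ was used only to absorb the Lipschitz constant of $s_2$. In particular, $P_1b_0$ is Lipschitz and strongly monotone, so $b_0$ has a unique zero $\xi^*$.

Regard the stationary solution $U^\xi$ of (8) as a perturbed solution of (25), with

$$p=(G_0-G_\varepsilon)(\xi,U^\xi),\qquad q=s_2(0)-s_2(\varepsilon\xi,\varepsilon U^\xi).$$

By the fourth moment bound, these tend to $0$ in $L^2$, uniformly for bounded $\xi$. Arguing as in Lemma A.1(c), we can couple the two stationary solutions so that their $L^2$ distance tends to $0$ uniformly in time.

Therefore $\pi_{\xi,\varepsilon}$, $b_\varepsilon(\xi)$ and $\mathrm{Cov}(I_\tau)$, for fixed $\tau$, converge to their counterparts for (8), locally uniformly in $\xi$. By (11), so does $Q(\varepsilon\xi,\varepsilon)$.

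Lemma A.3 gives $b_{\varepsilon_t}(\xi_t)\to0$, so $\xi_t\to\xi^*$. The limiting objects are continuous in $\xi$, so $\pi_t\to\pi$ and $Q_t\to Q$. If $J'$ is any limit point of $J_t$, then (28) gives

$$b_0(\xi^*+h)=J'h+o(|h|).$$

So $b_0$ is differentiable at $\xi^*$, and $J_t\to J$. Hence $\Sigma_t\to\Sigma_x$, and the result follows from part (i). ∎

## C. Remaining Proofs

*Proof of Corollary 3.7.* Since $G_0(\xi,u)=G_x\xi+G_yu$, equation (8) is an Ornstein–Uhlenbeck equation. This gives $\pi$, together with the identity

$$\int_0^\tau(U_r-\bar u)\,dr=-G_y^{-1}\big(s_2(0)B_\tau+U_\tau-U_0\big).$$

Up to a term which is bounded in $L^2$, the variable in the definition of $Q$ is therefore

$$\big(s_1-AG_y^{-1}s_2(0)\big)B_\tau+\int_0^\tau R(U_r)\,dr .$$

In case (i), $\pi(R)=b_0(\xi^*)=0$. Gaussian integration by parts gives $\mathbb ER(U_r)(U_r-\bar u)^T=0$. The pair $(B_\tau,U_r)$ is jointly Gaussian, so $\mathbb E(B_\tau\mid U_r)$ is linear in $U_r-\bar u$. The two terms in the last display are thus uncorrelated. The covariances of $R(U)$ decay exponentially by Lemma A.1(a), and (9) follows.

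Let $\varphi_R$ be the solution of the Poisson equation for $R$, constructed as in (14). It is $C^2$, by Step 1 of the proof of Lemma B.1. The martingale decomposition in Lemma A.2 and Itô's formula give

$$\mathcal R=\pi\big(D\varphi_R\,\Gamma_{22}\,D\varphi_R^T\big).$$

This matrix is positive semidefinite. Since $\pi$ has full support, it vanishes exactly when $\varphi_R$ is constant, that is, when $R=0$. This in turn holds exactly when $F_0(\xi^*,\cdot)$ is affine.

In case (ii), $H_0$ is linear. Then $b_0(\xi)=(F_x-F_yG_y^{-1}G_x)\xi$, and the decomposition above holds with $A=F_y$ and $R=0$. In the smooth regime, (26) and $|\mathsf R(z)|\le C|z|^2$ give $|\bar F_t(0)|\le C\beta_t$. Hence

$$\tfrac d{dt}|m_t|_{P_1}\le-c\alpha_t|m_t|_{P_1}+C\alpha_t\beta_t,$$

and (10) gives $m_t=O(\beta_t)$. ∎

*Proof of Proposition 3.8.* (i) If $H$ is strongly monotone, take $P_1=I$, $P_2=I$ and $K=0$.

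For the second condition, choose $P_0\succ0$ with $\langle P_0u,G_yu\rangle\ge|u|^2$, and put $L=G_y^{-1}G_x$. For a direction $(v,u)$, let $u'=u+Lv$. At almost every $z$ in a small ball,

$$\begin{aligned}
&\langle P_1v,DF(z)(v,u)\rangle+\Lambda\langle P_0u',DG(z)(v,u)\rangle\\
&\qquad\ge\mu_f|v|^2-C|v||u'|+\Lambda|u'|^2-(1+\Lambda)\kappa\,(|v|^2+|u'|^2),
\end{aligned}$$

where $\kappa\to0$ with the radius of the ball. Choose $\Lambda$ large, and then the radius small. The right-hand side is then at least $c(|v|^2+|u|^2)$.

Integrating along almost every segment, and using continuity, gives (3) with $P_2=\Lambda P_0$ and $K=\Lambda P_0L$. In the $C^1$ Hurwitz case, Lyapunov's equation and continuity of $DH$ supply $P_1$ and $\mu_f$.

(ii) Condition (7) is linear in $H$ and can be checked componentwise. It holds for affine maps. It also holds for any map whose Lipschitz constant on a ball about $0$ tends to zero with the radius. If $\Psi$ is $C^1$, then $\Psi\circ H-D\Psi(H(0))H$ is a map of this last kind. This proves the closure properties and covers $C^1$ maps.

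For $H=\ell(y-k(x))$, we may assume $k(0)=0$ and $\ell(0)=0$. A change of variables gives

$$D_\xi\int H_\varepsilon(\xi,u)\chi(u)\,du=\int\frac{\ell(\varepsilon v)}\varepsilon\,D\chi\Big(v+\frac{k(\varepsilon\xi)}\varepsilon\Big)dv\ Dk(\varepsilon\xi).$$

Since $|\ell(\varepsilon v)|/\varepsilon\le C|v|$, this derivative changes by $o(1)$ when a bounded $\xi$ changes by $o(1)$. This gives (7).

In the piecewise $C^1$ case, let $\delta_n=|h_n|+|\xi_n-\tilde\xi_n|$. Consider those $u\in\operatorname{supp}\chi$ for which $|k_j(\varepsilon_n\xi_n,\varepsilon_nu)|>C\varepsilon_n\delta_n$ for every $j$. For such $u$, the four points appearing in (7) lie in a single region, so the integrand is $o(|h_n|)$ uniformly.

Each function $u\mapsto k_j(\varepsilon_n\xi_n,\varepsilon_nu)/\varepsilon_n$ has derivative bounded below in the direction $\nabla_yk_j(0)$. The remaining values of $u$ therefore form a set of measure $O(\delta_n)$. On that set the integrand is $O(|h_n|)$, and (7) follows. ∎
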